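\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\SAB}{$\mathcal{S}$-$\mathcal{AB}$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\T}{\intercal}

\begin{document}
\title{Limit Distribution and Efficiency of the \SAB{} Method over
Time-varying and Random Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a fixed directed network, Zhao and Liu proved that the Polyak-Ruppert
average of the stochastic push-pull method (\SAB) is asymptotically normal
with the covariance of the centralized estimator. We extend this theorem to
networks that change at every iteration, with no periodicity or stationarity,
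and to random networks that are connected only in the mean. The covariance
becomes the centralized one plus an explicit positive semidefinite excess.
For nondegenerate noise we give a necessary and sufficient condition,
involving only the weights and the step-size, for the excess to vanish. With
step-size of order $k^{-\alpha}$, efficiency survives $o(k^{1-\alpha})$ changes
of the network, and this order is sharp. Under i.i.d.\ link failures it
survives if and only if the row stochastic matrices are doubly stochastic.
Finally, tracking a recursive gradient estimator removes the excess without
extra communication, even if the network depends on the data.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed stochastic optimization, $n$ agents minimize the
sum $f$ of their expected costs using private samples and messages from their
neighbors. When links are one-way, doubly stochastic weights are hard to
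construct. The $\mathcal{AB}$/push-pull method \cite{XK,PSXN} avoids them by
pairing a row stochastic matrix with a column stochastic one. Xin et al.\
\cite{XSKK} introduced its stochastic version \SAB.

Zhao and Liu \cite{ZL} analyze \SAB{} with diminishing step-size on a fixed
network. Besides mean square rates, they prove that every agent $i$ satisfies
\begin{equation}\label{eff}
\frac1{\sqrt k}\sum_{t=1}^k(x_{i,t}-x^*)\stackrel{d}{\longrightarrow}
N(0,H^{-1}SH^{-1}),
\end{equation}
where $H$ is the Hessian and $S$ the covariance of the summed stochastic
gradients at the minimizer $x^*$. This is the limit of centralized averaged
stochastic gradient descent \cite{PJ}, and we call \SAB{} \emph{efficient} when
(\ref{eff}) holds.

For changing networks, Saadatniaki et al.\ \cite{SXK} prove linear convergence
with exact gradients, and Nguyen et al.\ \cite{NNN} prove that \SAB{} with
constant step-size reaches a neighborhood of $x^*$. Alghunaim \cite{Al}
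obtains linear speedup for time-varying doubly stochastic weights. The closest
work is that of Wang et al.\ \cite{WHAY}. For periodic, strongly connected
networks, constant step-size and nonconvex costs, they show that the leading
error term is governed by an effective number of agents, which can be much
smaller than $n$. These papers do not give limit distributions. Central limit
theorems over i.i.d.\ networks are known for diffusion and primal-dual methods
\cite{BFH,MBF,LCF}, and Morral et al.\ \cite{MBF} found an additional covariance
term for diffusion with weights that are not doubly stochastic. To our
knowledge, no central limit theorem is known for \SAB{} with general
time-varying row and column stochastic weights. Our contributions are the
following.
\begin{itemize}
\item \emph{The limit distribution of \SAB.} Theorems \ref{thm:rate} and
\ref{thm:clt} give the mean square rate and the asymptotic covariance of the
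unmodified method under arbitrary switching, subject to a mixing condition.
They contain \cite[Theorems 1 and 2]{ZL}. They also remove the restriction on
the initial step-size, and replace uniformly bounded noise moments of order
$p>2$ by a second moment at $x^*$.
\item \emph{A characterization of efficiency.} Theorem \ref{thm:iff}
determines on which of these networks (\ref{eff}) holds. Corollary
\ref{cor:switch} gives the sharp number of admissible switches. Theorem
\ref{thm:iid} reduces the criterion for i.i.d.\ networks to two linear
equations. It shows that random link failures bring back the need for double
stochasticity.
\item \emph{Recovery of the centralized covariance.} Theorem \ref{thm:fix} shows
that a change in the tracked quantity restores the covariance in (\ref{eff}) on
all these networks. It also covers networks chosen adaptively from the data,
where \SAB{} can be asymptotically biased.
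\end{itemize}

Section \ref{sec:model} states the model. Section \ref{sec:clt} treats the rate
and the limit distribution, Section \ref{sec:eff} treats efficiency, and Section
\ref{sec:ex} gives examples in closed form. The technical lemmas are proved in
the appendices.

We write $|\cdot|$ for the Euclidean and spectral norms, and
$\|X\|=(\E|X|^2)^{1/2}$. The vector of ones is $\one$ and the coordinate vectors
are $\e_j$. Matrices and vectors of size $n$ act blockwise on $(\R^d)^n$. Thus
$Ax$ means $(A\otimes I_d)x$, $u^\T x=\sum_ju_jx_j$, and $vz=v\otimes z$ for
$z\in\R^d$. Products are denoted by $A_{k:t}=A_{k-1}\cdots A_t$, with
$A_{t:t}=I$. The positive constants $C,c$ do not depend on time indices and may
change between lines. Both $n\ge2$ and $d$ are fixed.

\section{Problem formulation and the time-varying \SAB{} method}\label{sec:model}
The problem is
\[
\min_{x\in\R^d}f(x)=\sum_{j=1}^nf_j(x),\qquad f_j(x)=\E[g_j(x;\zeta_j)].
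\]
The sample vectors $(\zeta_{1,k},\dots,\zeta_{n,k})$, $k\ge1$, are i.i.d., and
$\F_k$ is the $\sigma$-field they generate up to time $k$. For
$x\in(\R^d)^n$, let $G_k(x)$ and $\nabla F(x)$ stack the vectors
$\nabla g_j(x_j;\zeta_{j,k})$ and $\nabla f_j(x_j)$. The graph of a nonnegative
matrix has an edge from $j$ to $i$ when its $(i,j)$ entry is positive.

\medskip\noindent\textbf{Algorithm 1 (\SAB).} Given a deterministic
$x_1\in(\R^d)^n$, set $y_1=G_1(x_1)$ and, for $k\ge1$,
\begin{align}
x_{k+1}&=A_kx_k-\alpha_ky_k,\label{x}\\
y_{k+1}&=B_ky_k+G_{k+1}(x_{k+1})-G_k(x_k).\notag
\end{align}
Agent $i$ holds the blocks $x_{i,k}$ and $y_{i,k}$. The step-size is
$\alpha_k=a/(k+b)^\alpha$ with $a>0$ and $b>-1$, and we put $\alpha_0=\alpha_1$.

\begin{ass}[\textbf{objective function}]\label{ass:f}
\leavevmode
\begin{itemize}
\item[(i)] $f$ is $\mu$-strongly convex, with minimizer $x^*$.
\item[(ii)] $|\nabla f(x)-H(x-x^*)|\le C|x-x^*|^2$ for all $x$, where
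$H=\nabla^2f(x^*)$.
\item[(iii)] For all $j,x,x'$ we have $\E\nabla g_j(x;\zeta_j)=\nabla f_j(x)$,
$\|\nabla g_j(x^*;\zeta_j)\|<\infty$ and
$\|\nabla g_j(x;\zeta_j)-\nabla g_j(x';\zeta_j)\|\le L|x-x'|$.
\end{itemize}
\end{ass}
Put $\epsilon_k(x)=G_k(x)-\nabla F(x)$, $\epsilon_k^*=\epsilon_k(\one x^*)$ and
$S=\Cov(\one^\T\epsilon_1^*)$. Then $\nabla f$ is $nL$-Lipschitz and
$\|\epsilon_k(x)-\epsilon_k(x')\|\le L|x-x'|$. The noise is
\emph{nondegenerate} if the $nd\times nd$ matrix $\Cov(\epsilon_1^*)$ is positive
definite. We need this only for statements of necessity.

\begin{ass}[\textbf{weight matrices and networks}]\label{ass:net}
The $A_k$ are row stochastic and the $B_k$ are column stochastic. There are
stochastic vectors with $u_k^\T=u_{k+1}^\T A_k$ and $v_{k+1}=B_kv_k$, and
constants $C_0,c_0,h>0$ and $\gamma\in[0,1)$, with the following properties.
Here $\tau_k=k^\gamma$, $h_k=u_{k+1}^\T v_k\in[0,1]$ and $1\le t\le k$.
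\begin{itemize}
\item[(i)] $|A_{k:t}-\one u_t^\T|+|B_{k:t}-v_k\one^\T|\le C_0e^{-c_0(k-t)/\tau_k}$.
\item[(ii)] $\sum_{s=t}^{k-1}h_s\ge h(k-t)-C_0\tau_k$.
\item[(iii)] $\sup_kk^{-1}\sum_{t\le k}|w_t|^2<\infty$, where
\begin{equation}\label{w}
w_k=h_k\one+r_k-r_{k+1},\qquad
r_k^\T=\sum_{s\ge k}u_{s+1}^\T(B_{s:k}-v_s\one^\T).
\end{equation}
\end{itemize}
\end{ass}
By (i) and Lemma \ref{lem:sum} below, $|r_k|+|w_k|\le C\tau_k$, so (iii) is
automatic when $\gamma=0$. Splitting off the first term of the series gives
$r_k^\T=u_{k+1}^\T-h_k\one^\T+r_{k+1}^\T B_k$, that is,
\begin{equation}\label{w2}
w_k^\T=u_{k+1}^\T-r_{k+1}^\T(I-B_k).
\end{equation}
We shall see that $w_{j,k}$ is the total weight the network eventually gives to
the noise of agent $j$ at time $k$. For periodic networks, the $w_k$ are the
phase weights introduced in \cite[Definition 4.2]{WHAY}.

Assumption \ref{ass:net} holds with $\gamma=0$ for the fixed networks of
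\cite{ZL}, where the diagonals are positive and the graphs of $A$ and $B^\T$
have spanning trees with a common root. It also holds with $\gamma=0$ whenever
the diagonals are positive, the nonzero weights are bounded below, and both graph
sequences have strongly connected unions over all windows of some fixed length
(see Appendix \ref{app:iid}). Positive $\gamma$ accommodates the unbounded
outages of random networks, and we have not optimized its admissible range. The
weights are deterministic unless stated otherwise.

\section{The convergence rate and the limit distribution}\label{sec:clt}
We begin with two technical lemmas, proved in Appendix \ref{app:tech}. The
\emph{tracker} of a sequence $\{p_k\}$ is defined by $\hat p_1=p_1$ and
$\hat p_{k+1}=B_k\hat p_k+p_{k+1}-p_k$.

\begin{lem}\label{lem:sum}
For $\beta\in[0,1)$, $c>0$ and $\nu\in\R$,
\[
\sum_{t=1}^ke^{-c(k-t)/k^\beta}t^\nu\le Ck^{\nu+\beta},\qquad
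\sum_{k\ge t}e^{-c(k-t)/k^\beta}\le Ct^\beta .
\]
If $0<\alpha<1$ and $\{\Psi_t\}$ is bounded, then
\begin{equation}\label{abel}
\sum_{t=1}^k(\Psi_t-\Psi_{t-1})/\alpha_t=o(k).
\end{equation}
\end{lem}

\begin{lem}\label{lem:id}
Let Assumption \ref{ass:net} (i)-(ii) hold with $\gamma<\alpha$. If $\{x_k\}$
obeys (\ref{x}) and $\bar x_k=u_k^\T x_k$, then
$\bar x_{k+1}=\bar x_k-\alpha_ku_{k+1}^\T y_k$ and
\begin{equation}\label{cons}
x_k-\one\bar x_k=(A_{k:1}-\one u_1^\T)x_1
-\sum_{t<k}\alpha_t(A_{k:t+1}-\one u_{t+1}^\T)y_t .
\end{equation}
With $p_0=0$, every tracker satisfies
\begin{equation}\label{track}
\hat p_k-v_k\one^\T p_k=\sum_{t\le k}(B_{k:t}-v_k\one^\T)(p_t-p_{t-1}).
\end{equation}
Moreover,
\begin{equation}\label{gain}
\sum_{s=t}^{k-1}\alpha_sh_s\ge h\sum_{s=t}^{k-1}\alpha_s-C .
\end{equation}
\end{lem}

\begin{thm}\label{thm:rate}
Let Assumptions \ref{ass:f} and \ref{ass:net} hold and let $4\gamma<\alpha\le1$.
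If $\alpha=1$, assume also $2a\mu h>1$. Then, for every agent $i$,
\[
\E|x_{i,k}-x^*|^2=\mathcal O(k^{2\gamma-\alpha}).
\]
\end{thm}
\begin{proof}
Fix a horizon $K$ and let $Z=1+\max_{k\le K}\|x_k-\one x^*\|$, which is finite.
The estimates below hold for $k\le K$, with constants independent of $K$.

\textbf{Step 1.} Write $\epsilon_k=\epsilon_k(x_k)$, a martingale difference. As
in \cite{ZL}, split $y_k=y_k'+\xi_k$, where $y'_k$ and $\xi_k$ are the trackers of
$\nabla F(x_k)$ and $\epsilon_k$. Both inputs have norm at most $CZ$, so
(\ref{track}) and Lemma \ref{lem:sum} give $\|y_k'\|+\|\xi_k\|\le CZ\tau_k$.
Then (\ref{cons}) and the recursion for $\bar x_k$ give
\[
\|x_k-\one\bar x_k\|\le CZ\alpha_k\tau_k^2,\qquad
\|x_k-x_{k-1}\|\le CZ\alpha_k\tau_k^2\quad(k\ge2).
\]
Inserting these bounds in (\ref{track}) and using the Lipschitz continuity of
$\nabla F$, we get
\begin{equation}\label{yprime}
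\|y_k'-v_k\nabla f(\bar x_k)\|\le CZ\alpha_k\tau_k^3 .
\end{equation}

\textbf{Step 2.} We remove the memory of $\xi_k$ by the correction used for
periodic networks in \cite[Lemma 6.2]{WHAY}. Let
$\pi_k=r_k^\T(\xi_k-\epsilon_k)$. It is $\F_{k-1}$-measurable and
$\|\pi_k\|\le CZ\tau_k^2$. The identities
$u_{k+1}^\T=h_k\one^\T+r_k^\T-r_{k+1}^\T B_k$, $\one^\T\xi_k=\one^\T\epsilon_k$
and $B_k\xi_k=\xi_{k+1}-\epsilon_{k+1}+\epsilon_k$ yield
\[
u_{k+1}^\T\xi_k=w_k^\T\epsilon_k+\pi_k-\pi_{k+1}.
\]
Hence $\theta_k=\bar x_k-x^*-\alpha_{k-1}\pi_k$ satisfies
\begin{equation}\label{theta}
\theta_{k+1}=\theta_k-\alpha_kh_k\nabla f(x^*+\theta_k)
-\alpha_kw_k^\T\epsilon_k+\alpha_k\eta_k,
\end{equation}
where
$\eta_k=h_k\nabla f(x^*+\theta_k)-u_{k+1}^\T y_k'+(\alpha_{k-1}/\alpha_k-1)\pi_k$.
Both $\theta_k$ and $\eta_k$ are $\F_{k-1}$-measurable. By Step 1 and
$\alpha_{k-1}/\alpha_k-1\le C/k\le C\alpha_k$,
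\begin{equation}\label{eta}
\|\eta_k\|\le CZ\alpha_k\tau_k^3,\qquad
\|x_{i,k}-x^*-\theta_k\|\le CZ\alpha_k\tau_k^2 .
\end{equation}

\textbf{Step 3.} For $s\ge0$, strong convexity gives
$|\theta-s\nabla f(x^*+\theta)|^2\le(1-2\mu s+n^2L^2s^2)|\theta|^2$. The noise term
in (\ref{theta}) is orthogonal to the other terms. Young's inequality with a
fixed $\varepsilon>0$, together with $\alpha_k\tau_k^4\le C$, therefore gives
\[
\|\theta_{k+1}\|^2\le
e^{-2\mu\alpha_kh_k+\varepsilon\alpha_k+C\alpha_k^2}\|\theta_k\|^2
+CZ^2\alpha_k^2\tau_k^2 .
\]
By (\ref{gain}), the product of the exponential factors over $[t,k)$ is at most
$C\exp(-2(\mu h-\varepsilon)\sum_{s=t}^{k-1}\alpha_s)$. For small $\varepsilon$
this is at most $Ce^{-c(k-t)/k^\alpha}$ if $\alpha<1$, and at most $C(t/k)^{1+c}$
if $\alpha=1$. In both cases, unrolling the recursion gives
\begin{equation}\label{rate}
\|\theta_k\|+\|x_k-\one x^*\|\le CZ\sqrt{\alpha_k}\,\tau_k .
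\end{equation}
Choose $k_1$, independent of $K$, such that $C\sqrt{\alpha_k}\tau_k\le1/2$ for
$k\ge k_1$. Then $Z\le1+\max_{k\le k_1}\|x_k-\one x^*\|+Z/2$, so $Z$ is bounded
uniformly in $K$. Thus (\ref{eta}) and (\ref{rate}) hold for all $k$ with $Z$
replaced by a constant.
\end{proof}

For $\gamma=0$ these are the rates $\mathcal O(\alpha_k)$ and $\mathcal O(1/k)$ of
\cite[Theorem 1]{ZL}, where the second requires $a\mu h>1$. To describe the limit
distribution, define
\begin{align*}
Q_t&=\alpha_t\sum_{s>t}\ \prod_{l=t+1}^{s-1}(I-\alpha_lh_lH),\\
\Xi_k&=\frac1k\sum_{t=1}^k
\Cov\Big(\sum_{j=1}^n(w_{j,t}Q_t-H^{-1})\epsilon^*_{j,1}\Big),\qquad
\Sigma_k=H^{-1}SH^{-1}+\Xi_k .
\end{align*}

\begin{thm}\label{thm:clt}
Let Assumptions \ref{ass:f} and \ref{ass:net} hold and let
$1/2+3\gamma<\alpha<1-2\gamma$. Then $\{\Sigma_k\}$ is bounded. For every agent
$i$ and every bounded continuous $\varphi$,
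\[
\E\,\varphi\Big(\frac1{\sqrt k}\sum_{t=1}^k(x_{i,t}-x^*)\Big)
-\E\,\varphi\big(N(0,\Sigma_k)\big)\longrightarrow0 .
\]
\end{thm}
\begin{proof}
The conditions imply $4\gamma<\alpha$, so (\ref{eta}) and (\ref{rate}) apply.

\textbf{Step 1.} We first study $Q_t$. For large $l$ we have
$|I-\alpha_lh_lH|\le e^{-\mu\alpha_lh_l}$. Hence $\{Q_t\}$ is bounded, by
(\ref{gain}) and Lemma \ref{lem:sum}. The matrices $V_t=Q_t/\alpha_t$ satisfy
\begin{equation}\label{V}
V_{t-1}=I+V_t(I-\alpha_th_tH).
\end{equation}
Since $\alpha_{t-1}-\alpha_t=o(\alpha_t^2)$, it follows that
\begin{equation}\label{Q}
Q_t-Q_{t-1}=\alpha_t\big(h_tHQ_t-I+o(1)\big).
\end{equation}
Put $\tilde Q_{j,t}=Q_t-\alpha_tr_{j,t+1}HQ_t=Q_t+\mathcal O(\alpha_t\tau_t)$. By
(\ref{Q}),
$r_{j,t}(\alpha_{t-1}Q_{t-1}-\alpha_tQ_t)=\mathcal O(\alpha_t^2\tau_t)=o(\alpha_t)$.
Combining this with (\ref{w}) and (\ref{Q}) gives
\begin{equation}\label{Qt}
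\tilde Q_{j,t}-\tilde Q_{j,t-1}=\alpha_t\big(w_{j,t}HQ_t-I+o(1)\big).
\end{equation}
Now (\ref{abel}) shows that, for every $j$,
\begin{equation}\label{mean}
\frac1k\sum_{t=1}^k(w_{j,t}Q_t-H^{-1})\longrightarrow0 .
\end{equation}

\textbf{Step 2.} Following the linearization of \cite{PJ}, write (\ref{theta}) as
\[
\theta_{t+1}=(I-\alpha_th_tH)\theta_t+\alpha_t\phi_t,\qquad
\phi_t=-w_t^\T\epsilon_t^*-w_t^\T(\epsilon_t-\epsilon_t^*)+\eta_t' .
\]
By Assumption \ref{ass:f} (ii),
$\E|\eta_t'|\le\|\eta_t\|+C\|\theta_t\|^2\le C\alpha_t\tau_t^3$. By (\ref{V}),
$\theta_t=V_{t-1}\theta_t-V_t\theta_{t+1}+Q_t\phi_t$, and so
\[
\sum_{t=1}^k\theta_t=V_0\theta_1-V_k\theta_{k+1}+\sum_{t=1}^kQ_t\phi_t .
\]
Here $\|V_k\theta_{k+1}\|\le Ck^{\gamma+\alpha/2}=o(\sqrt k)$. The martingale
$\sum_{t\le k}Q_tw_t^\T(\epsilon_t-\epsilon_t^*)$ has second moment at most
$C\sum_{t\le k}\alpha_t\tau_t^4=o(k)$. The terms $Q_t\eta'_t$ and
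$x_{i,t}-x^*-\theta_t$ have total expected norm at most
$C\sum_{t\le k}\alpha_t\tau_t^3=o(\sqrt k)$. Therefore
\begin{equation}\label{lin}
\E\Big|\frac1{\sqrt k}\sum_{t=1}^k(x_{i,t}-x^*)+W_k\Big|\to0,\qquad
W_k=\frac1{\sqrt k}\sum_{t=1}^kQ_tw_t^\T\epsilon_t^* .
\end{equation}

\textbf{Step 3.} The summands of $W_k$ are independent. Write
$w_{j,t}Q_t=H^{-1}+(w_{j,t}Q_t-H^{-1})$. The cross terms in the covariance vanish
in the limit by (\ref{mean}), so $\Cov(W_k)=\Sigma_k+o(1)$. This sequence is
bounded by Assumption \ref{ass:net} (iii). For each $\varepsilon>0$, the Lindeberg
sum is at most
\[
\frac Ck\sum_{t=1}^k|w_t|^2\;
\E\big[|\epsilon_1^*|^2;\ |\epsilon_1^*|>c\varepsilon\sqrt k/\tau_k\big]\to0 .
\]
Every subsequence has a further subsequence along which $\Sigma_k$ converges.
Along it, the Lindeberg-Feller theorem and (\ref{lin}) give the claim. Hence the
claim holds for the full sequence.
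\end{proof}

Since $\Xi_k$ is positive semidefinite, changes of the network never improve on
the centralized covariance. We next determine when they cost nothing.

\section{Asymptotic efficiency}\label{sec:eff}
Call a sequence $\{a_t\}$ \emph{negligible} if $k^{-1}\sum_{t\le k}|a_t|^2\to0$.
The following condition does not involve the objective or the noise.
\begin{itemize}
\item[\textbf{(E)}] There is a bounded real sequence $\{\ell_t\}$ such that
$w_t-\ell_t\one$ and $(\ell_t-\ell_{t-1})/\alpha_t$ are negligible.
\end{itemize}
In words, all agents receive nearly the same weight, and this weight is nearly
constant over windows of length $1/\alpha_t$.

\begin{thm}\label{thm:iff}
Under the conditions of Theorem \ref{thm:clt}, (E) implies (\ref{eff}). If the
noise is nondegenerate, then (\ref{eff}) implies (E).
\end{thm}
\begin{proof}
\textbf{Step 1.} By Theorem \ref{thm:clt}, (\ref{eff}) is equivalent to
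$\Xi_k\to0$. This holds if $w_{j,t}HQ_t-I$ is negligible for every $j$, and for
nondegenerate noise it holds only then.

All the matrices $Q_t$ and $\tilde Q_{j,t}$ are diagonal in an eigenbasis of $H$.
For an eigenvalue $\lambda$, let $q_t$ be the corresponding diagonal entry of
$H\tilde Q_{1,t}$, a bounded sequence. We have
$|w_t||\tilde Q_{1,t}-Q_t|\le C\alpha_t\tau_t^2\to0$. So it suffices to show, for
each $\lambda$, that $q_tw_t-\one$ is negligible if and only if (E) holds. The same
estimate turns (\ref{Qt}) into
\begin{equation}\label{q}
q_t-q_{t-1}=\lambda\alpha_t\big(w_{1,t}q_t-1+o(1)\big).
\end{equation}

\textbf{Step 2.} Suppose $q_tw_t-\one$ is negligible. For $l>t$ we have
$\alpha_lh_l\le\alpha_t$. So for large $t$ the entry of $HQ_t$ is at least
$\lambda\alpha_t\sum_{m\ge0}(1-\lambda\alpha_t)^m=1$, and $\liminf q_t\ge1$. Put
$\ell_t=1/q_t$ for large $t$. Then $w_t-\ell_t\one=\ell_t(q_tw_t-\one)$ is
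negligible. By (\ref{q}), so is
$(\ell_t-\ell_{t-1})/\alpha_t=-\ell_t\ell_{t-1}(q_t-q_{t-1})/\alpha_t$.

\textbf{Step 3.} Suppose (E) holds. Let $\chi_t=\ell_tq_t-1$ and
$\Psi_t=\ell_tq_t^2/2-q_t$, both bounded. Direct expansion gives
\[
\chi_t(q_t-q_{t-1})=(\Psi_t-\Psi_{t-1})+\tfrac12\ell_t(q_t-q_{t-1})^2
-\tfrac12q_{t-1}^2(\ell_t-\ell_{t-1}).
\]
Divide by $\alpha_t$ and sum over $t\le k$. The first sum on the right is $o(k)$
by (\ref{abel}). The second is $o(k)$ because its terms are
$\mathcal O(\alpha_t\tau_t^2)$. The third is $o(k)$ by (E) and the Cauchy-Schwarz
inequality. By (\ref{q}) and (E), $\chi_t-(q_t-q_{t-1})/(\lambda\alpha_t)$ is
negligible. Hence $\sum_{t\le k}\chi_t^2=o(k)$, and
$q_tw_t-\one=q_t(w_t-\ell_t\one)+\chi_t\one$ is negligible.
\end{proof}

On a fixed network we may take $u_k$ and $v_k$ constant. Then $r_k$ is constant
and $w_k=h_1\one$, so (E) holds. This recovers \cite[Theorem 2]{ZL} on its full
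range $\alpha\in(1/2,1)$. The next result shows how many changes that theorem
tolerates.

\begin{cor}\label{cor:switch}
Let Assumptions \ref{ass:f} and \ref{ass:net} hold with $\gamma=0$, and let
$\alpha\in(1/2,1)$. Let $N_k$ count the times $t\le k$ with
$(A_{t+1},B_{t+1})\ne(A_t,B_t)$. If $N_k=o(k^{1-\alpha})$, then (\ref{eff}) holds.
There is a two-agent network with $N_k\sim k^{1-\alpha}$ on which (\ref{eff})
fails for every problem with nondegenerate noise.
\end{cor}
\begin{proof}
Let $\rho=e^{-c_0}$, and suppose the weights equal $(A,B)$ throughout
$[t-m,t+2m+2]$. For $t\le s\le t+m+2$, Assumption \ref{ass:net} (i) gives
$u_s^\T=\e_1^\T A^m+\mathcal O(\rho^m)$ and $v_s=B^m\e_1+\mathcal O(\rho^m)$.
Truncating the series in (\ref{w}) after $m+1$ terms, we obtain
$|h_{t+1}-h_t|+|r_{t+1}-r_t|\le C(m+1)\rho^m$. Choose the largest admissible $m$
for each $t$. Every interval of constant weights then contributes a bounded
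amount, and
\[
\sum_{t\le k}\big(|h_{t+1}-h_t|+|r_{t+1}-r_t|\big)\le C(N_k+1).
\]
In particular, the bounded sequence $w_t-h_t\one$ is negligible.

Choose $t_0$ with $\alpha_{t_0}\le1$. Set $\ell_t=0$ for $t\le t_0$ and
$\ell_{t+1}=\ell_t+\alpha_t(h_t-\ell_t)$ for $t\ge t_0$, so that $\ell_t\in[0,1]$.
Summing
$|h_{t+1}-\ell_{t+1}|\le(1-\alpha_t)|h_t-\ell_t|+|h_{t+1}-h_t|$ gives
\[
\alpha_k\sum_{t\le k}|h_t-\ell_t|\le C(N_k+1)=o(k\alpha_k).
\]
Thus $h_t-\ell_t$ is negligible, and (E) follows. Example 1 in Section
\ref{sec:ex} proves the last assertion.
\end{proof}

We turn to random networks, and require the connectivity condition of \cite{ZL}
only for the mean matrices.

\begin{ass}[\textbf{random networks}]\label{ass:iid}
The pairs $(A_k,B_k)$ are i.i.d.\ and independent of the samples. Almost surely
$A_k$ is row stochastic, $B_k$ is column stochastic, and both have positive
diagonals. The graphs of $\E A_1$ and $(\E B_1)^\T$ have spanning trees with a
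common root.
\end{ass}

The next lemma is proved in Appendix \ref{app:iid}.
\begin{lem}\label{lem:iid}
(i) Under Assumption \ref{ass:iid}, for each $\gamma\in(0,1)$ almost every
realization satisfies Assumption \ref{ass:net}. The sequence
$(u_k,v_k,h_k,r_k,w_k)$ can be taken stationary and ergodic, with $u_k$ a function
of $A_k,A_{k+1},\dots$. Moreover $\E|w_1|^2<\infty$, $\bar h:=\E h_1>0$ and
$\E w_1=\bar h\one$.

(ii) Let $\{X_t\}$ be stationary, ergodic and integrable. Almost surely,
$k^{-1}\sum_{t\le k}(X_t-\E X_1)a_t\to0$ for every bounded sequence with
$a_t-a_{t-1}\to0$.
\end{lem}

\begin{thm}\label{thm:iid}
Let Assumptions \ref{ass:f} and \ref{ass:iid} hold and let $\alpha\in(1/2,1)$.
\begin{itemize}
\item[(i)] For almost every realization of the network, and also unconditionally,
$k^{-1/2}\sum_{t\le k}(x_{i,t}-x^*)\stackrel{d}{\to}N(0,\Sigma)$, where
\[
\Sigma=H^{-1}\Big[S+\Cov\big((w_1/\bar h-\one)^\T\epsilon_1^*\big)\Big]H^{-1}.
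\]
\item[(ii)] For nondegenerate noise, (\ref{eff}) holds if and only if there are a
stochastic vector $u$, a vector $r$ and a scalar $\ell$, all deterministic, such
that almost surely
\begin{equation}\label{rigid}
u^\T A_1=u^\T,\qquad u^\T=\ell\one^\T+r^\T(I-B_1).
\end{equation}
\item[(iii)] Suppose in addition that $\mathrm P(B_1\e_j=\e_j)>0$ for every $j$,
that is, each agent sometimes has no outgoing link in the graph of $B_1$. Then
(\ref{eff}) holds if and only if $A_1$ is almost surely doubly stochastic.
\end{itemize}
\end{thm}
\begin{proof}
(i) Condition on the network and apply Theorem \ref{thm:clt} with a small
$\gamma>0$. It remains to show that $\Cov(W_k)\to\Sigma$. The symmetric matrices
$J_t=\bar hHQ_t-I$ are bounded and commute. By (\ref{Q}),
\[
\alpha_t\bar hHJ_t\big(h_tHQ_t-I+o(1)\big)=J_t(J_t-J_{t-1})
=\tfrac12(J_t^2-J_{t-1}^2)+\mathcal O(\alpha_t^2).
\]
So $k^{-1}\sum_{t\le k}J_t(h_tHQ_t-I)\to0$ by (\ref{abel}). Since
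$Q_t-Q_{t-1}\to0$, Lemma \ref{lem:iid} (ii) lets us replace $h_t$ by $\bar h$ in
this average. Hence $J_t$ is negligible.

With $S_{jl}=\E[\epsilon^*_{j,1}\epsilon^{*\T}_{l,1}]$, we have
$\Cov(W_k)=k^{-1}\sum_{t\le k}\sum_{j,l}w_{j,t}w_{l,t}Q_tS_{jl}Q_t$. Replace
$w_{j,t}w_{l,t}$ by its mean, using Lemma \ref{lem:iid} (ii), and then $Q_t$ by
$(\bar hH)^{-1}$. The limit is $\Sigma$ because $\E w_1=\bar h\one$. Dominated
convergence gives the unconditional statement.

(ii) By (i), efficiency means that $w_k=\bar h\one$ almost surely. In that case
$r_k-r_{k+1}$ is a multiple of $\one$. The projection $r$ of $r_k$ on
$\one^\perp$ is then shift invariant, hence deterministic by ergodicity. Since
$\one^\T(I-B_k)=0$, (\ref{w2}) becomes
\[
u_{k+1}^\T=\bar h\one^\T+r^\T(I-B_k).
\]
The left side depends only on $A_{k+1},A_{k+2},\dots$ and the right side only on
$B_k$. Being independent and equal, both are a constant $u^\T$. Together with
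$u_k^\T=u_{k+1}^\T A_k$ this gives (\ref{rigid}).

Conversely, (\ref{rigid}) gives $u^\T A_{s:k}=u^\T$, and letting $s\to\infty$ shows
$u_k=u$. The matrices $D_s=B_{s:k}-v_s\one^\T$ satisfy $\one^\T D_s=0$ and
$B_sD_s=D_{s+1}$. So $u^\T D_s=r^\T(D_s-D_{s+1})$, and the series in (\ref{w})
telescopes to $r_k^\T=r^\T(I-v_k\one^\T)$. Now (\ref{w2}) gives $w_k=\ell\one$, and
taking means gives $\ell=\bar h$.

(iii) Multiply the second equation in (\ref{rigid}) by $\e_j$ on the event
$B_1\e_j=\e_j$. This gives $u^\T\e_j=\ell$ for all $j$. So $u=\one/n$ and $A_1$ is
doubly stochastic. Conversely, for doubly stochastic $A_1$ take $u=\one/n$,
$\ell=1/n$ and $r=0$.
\end{proof}

These results affect statistical inference. Let $S$ be positive definite. If
$\Sigma\ne H^{-1}SH^{-1}$, a Wald statistic based on a consistent estimator of
$H^{-1}SH^{-1}$, the target of the plug-in method of \cite{ZL}, converges to a
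weighted sum of $\chi_1^2$ variables. The weights are at least one and not all
equal to one, so the confidence region undercovers. The replication idea of
\cite{HG} remains valid. Run more than $d$ copies of \SAB{} with independent
samples and the same weights. By Theorem \ref{thm:clt} and the subsequence
argument in its proof, Hotelling's statistic for their averages converges to its
usual Gaussian-sample law, even if $\Sigma_k$ has no limit.

To remove the excess itself, we track the recursive gradient estimator of ROOT-SGD
\cite{ROOT}. Tracking such estimators with a constant weight in place of
$k/(k+1)$ was proposed in \cite{XKK,SYZW}, where complexity and regret bounds
are proved.

\medskip\noindent\textbf{Algorithm 2.} Set $y_1=z_1=G_1(x_1)$. Update $x_k$ by
(\ref{x}), and let
\[
z_{k+1}=G_{k+1}(x_{k+1})+\frac k{k+1}\big(z_k-G_{k+1}(x_k)\big),\qquad
y_{k+1}=B_ky_k+z_{k+1}-z_k .
\]
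This uses the same samples and the same amount of communication as \SAB, with two
gradient evaluations per sample. In the next theorem, $\{\F_k\}$ is any filtration
to which the samples are adapted and for which the samples at time $k+1$ are
independent of $\F_k$.

\begin{thm}\label{thm:fix}
Let Assumption \ref{ass:f} hold. Let $(A_k,B_k)$ be $\F_k$-measurable and satisfy
Assumption \ref{ass:net} (i)-(ii) almost surely, with deterministic constants. If
$2\gamma<\alpha<1$, then for every agent the iterates of Algorithm 2 satisfy
\[
\E|x_{i,k}-x^*|^2=\mathcal O(1/k),\qquad
\sqrt k\,(x_{i,k}-x^*)\stackrel{d}{\longrightarrow}N(0,H^{-1}SH^{-1}).
\]
\end{thm}
\begin{proof}
The vector $u_k$ may now depend on future samples, so we use the network only
through pathwise inequalities. Let $\omega_k=1/(k\sqrt{\alpha_k})=o(k^{-1/2})$ and
$\delta_k=\alpha_k\tau_k^2\to0$. The error $\sigma_k=z_k-\nabla F(x_k)$ satisfies
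\[
k\sigma_k=\sum_{t\le k}\Delta_t,\qquad
\Delta_t=\epsilon_t(x_t)+(t-1)\big(\epsilon_t(x_t)-\epsilon_t(x_{t-1})\big),
\]
with $x_0=x_1$. The $\Delta_t$ are martingale differences, since $x_t$ is
$\F_{t-1}$-measurable. Fix $K$, and let $Z=1+\max_{k\le K}\|y_k\|/\omega_k$ and
$D=1+\max_{k\le K}\|\Delta_k\|$. As before, $k\le K$ and constants do not depend
on $K$.

\textbf{Step 1.} We have $\|\sigma_k\|\le D/\sqrt k$. For $k\ge2$, the increment
$\sigma_k-\sigma_{k-1}=(\Delta_k-\sigma_{k-1})/k$ has norm at most $2D/k$. Apply
(\ref{cons}), then (\ref{track}) with $p_k=z_k$. Since
$\tau_k/k=\sqrt{\delta_k}\,\omega_k$, Lemma \ref{lem:sum} gives
\begin{align}
\|x_k-\one\bar x_k\|+\|x_k-x_{k-1}\|&\le CZ\alpha_k\tau_k\omega_k,\label{f1}\\
\|y_k-v_k(\nabla f(\bar x_k)+\one^\T\sigma_k)\|&\le C(Z\delta_k+D)\omega_k.\label{f2}
\end{align}
For the analysis, define $\tilde\sigma_1=\sigma_1$ and
$\tilde\sigma_k=\tilde\sigma_{k-1}+k^{-\alpha}(\sigma_k-\tilde\sigma_{k-1})$. Then
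\[
\sigma_k-\tilde\sigma_k=\sum_{t=2}^k\Big(\prod_{s=t}^k(1-s^{-\alpha})\Big)
\frac{\Delta_t-\sigma_{t-1}}t .
\]
By orthogonality and Lemma \ref{lem:sum}, the terms $\Delta_t$ contribute norm at
most $CDk^{\alpha/2-1}$. The terms $\sigma_{t-1}$ contribute at most
$CDk^{\alpha-3/2}$. Hence
\begin{equation}\label{f3}
\|\sigma_k-\tilde\sigma_k\|\le CD\omega_k,\qquad
\|\tilde\sigma_k-\tilde\sigma_{k-1}\|\le CD\alpha_k\omega_k .
\end{equation}

\textbf{Step 2.} Let $R_k=\nabla f(\bar x_k)+\one^\T\tilde\sigma_k$. By (\ref{f2})
and (\ref{f3}), $\|y_k-v_kR_k\|\le C(Z\delta_k+D)\omega_k$. Also
\[
\bar x_{k+1}=\bar x_k-\alpha_kh_kR_k-\alpha_ku_{k+1}^\T(y_k-v_kR_k).
\]
For $s\ge0$, strong convexity gives
$|R+\nabla f(x-sR)-\nabla f(x)|^2\le(1-2\mu s+n^2L^2s^2)|R|^2$. So, pathwise,
\[
|R_{k+1}|\le e^{-\mu\alpha_kh_k+C\alpha_k^2}|R_k|+nL\alpha_k|y_k-v_kR_k|
+\sqrt n\,|\tilde\sigma_{k+1}-\tilde\sigma_k| .
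\]
By (\ref{gain}), the product of the exponential factors over $[t,k)$ has the
deterministic bound $Ce^{-c(k-t)/k^\alpha}$. Unrolling and using Minkowski's
inequality and Lemma \ref{lem:sum}, we get
$\|R_k\|+\|y_k\|\le C(Z\delta_k+D)\omega_k$. Since $C\delta_k\le1/2$ beyond an index
independent of $K$, it follows that $Z\le CD+Z/2$. Thus $Z\le CD$ and
$\|R_k\|\le CD\omega_k$.

\textbf{Step 3.} Now
$\mu\|\bar x_k-x^*\|\le\|R_k\|+\sqrt n\|\tilde\sigma_k\|\le CD/\sqrt k$. With
(\ref{f1}) this gives $\|x_k-\one x^*\|\le CD/\sqrt k$ and
\[
\|\Delta_k-\epsilon_k^*\|\le L\|x_k-\one x^*\|+Lk\|x_k-x_{k-1}\|
\le CD\big(k^{-1/2}+\sqrt{\delta_k}\big).
\]
The factor multiplying $D$ tends to zero, so $D$ is bounded uniformly in $K$. This
proves the rate and shows that $\|\Delta_k-\epsilon_k^*\|\to0$. By orthogonality,
$\|\sigma_k-k^{-1}\sum_{t\le k}\epsilon_t^*\|=o(k^{-1/2})$. Combining this with
(\ref{f1}), (\ref{f3}) and $\|R_k\|\le C\omega_k$ yields
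\[
\Big\|\nabla f(x_{i,k})+\frac1k\sum_{t\le k}\one^\T\epsilon_t^*\Big\|=o(k^{-1/2}).
\]
Finally, $\E|\nabla f(x_{i,k})-H(x_{i,k}-x^*)|=\mathcal O(1/k)$, and the classical
central limit theorem finishes the proof.
\end{proof}

By conditioning on the network and using Lemma \ref{lem:iid}, the limit
distribution in Theorem \ref{thm:fix} also holds under Assumption \ref{ass:iid},
for every $\alpha\in(0,1)$.

\section{Examples}\label{sec:ex}
\emph{Example 1 (sharpness of Corollary \ref{cor:switch}).} Let $n=2$,
$A_k=\one u^\T$ with $u=(3/4,1/4)^\T$, and $B_k=v_{k+1}\one^\T$. Let $v_k$ alternate
between $(1/4,3/4)^\T$ and $(3/4,1/4)^\T$, changing at the times
$\lceil m^{1/(1-\alpha)}\rceil$, $m\ge2$. Then $N_k\sim k^{1-\alpha}$, and Assumption
\ref{ass:net} holds with $\gamma=0$. From (\ref{w}), $r_k=u-h_k\one$ and
$w_k=h_{k+1}\one$, where $h_k$ alternates between $3/8$ and $5/8$.

Take two consecutive intervals near time $t$ on which $w_s$ is constant. Both have
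length of order $1/\alpha_t$. For any $\{\ell_s\}$, either $|\ell_s-h_{s+1}|\ge1/16$
throughout one of them, or $\ell_s$ moves by at least $1/8$ within their union. In
the second case the Cauchy-Schwarz inequality gives
$\sum(\ell_s-\ell_{s-1})^2\ge c\alpha_t$ over the union. In both cases, the sum of
$|w_s-\ell_s\one|^2+(\ell_s-\ell_{s-1})^2/\alpha_s^2$ over the union is at least a
fixed multiple of its length. So (E) fails, although the frequency of switches
tends to zero.

\emph{Example 2 (size of the excess).} This is a random analogue of the periodic
examples in \cite{WHAY}. Let $B_k=\one\one^\T/n$ and $A_k=\one u_k^\T$, where the
$u_k$ are i.i.d.\ positive stochastic vectors. Then $\bar h=1/n$ and
$w_k=\one/n+u_{k+1}-u_{k+2}$. If different agents have independent samples, Theorem
\ref{thm:iid} gives
\[
\Sigma=H^{-1}\sum_{j=1}^n\big(1+2n^2\mathrm{Var}(u_{j,1})\big)S_{jj}\,H^{-1}.
\]
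As the law of $u_1$ approaches that of a uniformly chosen coordinate vector,
$\Sigma$ approaches $(2n-1)H^{-1}SH^{-1}$.

\emph{Example 3 (a data-dependent network).} Let $n=2$, $d=1$ and
$g_j(x;\zeta)=(x-\zeta)^2/2$ with independent standard normal samples, so $x^*=0$.
Let $B_k=\one\one^\T/2$, and let $A_k$ make both agents copy the larger state
$X_k=\max_jx_{j,k}$. Theorem \ref{thm:fix} applies with $\gamma=0$ and $h_k=1/2$.
For \SAB, however,
\[
X_{k+1}=X_k+\tfrac12\alpha_k\big(|y_{1,k}-y_{2,k}|-\one^\T y_k\big).
\]
Here $\E\one^\T y_k=\E\one^\T x_k\le2\E X_k$. The difference $y_{1,k}-y_{2,k}$ is an
$\F_{k-1}$-measurable variable plus an independent $N(0,2)$ variable, so
$\E|y_{1,k}-y_{2,k}|\ge2/\sqrt\pi$. Hence
$\E X_{k+1}\ge(1-\alpha_k)\E X_k+\alpha_k/\sqrt\pi$, and
$\liminf\E X_k\ge1/\sqrt\pi>x^*$. Theorem \ref{thm:rate} therefore does not extend
to data-dependent weights.

\appendices
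\section{Proofs of Lemmas \ref{lem:sum} and \ref{lem:id}}\label{app:tech}
\begin{proof}[Proof of Lemma \ref{lem:sum}]
On the range $t\le k\le2t$ the two indices are comparable, and summing a geometric
series gives both bounds. For $k>2t$ the exponential is at most
$e^{-ck^{1-\beta}/2}$, which decays faster than every power of $k$. For
(\ref{abel}), summation by parts and the monotonicity of $\alpha_t$ bound the sum
by $2\sup_t|\Psi_t|/\alpha_k=o(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Unrolling the recursions gives
$x_k=A_{k:1}x_1-\sum_{t<k}\alpha_tA_{k:t+1}y_t$ and
$\hat p_k=\sum_{t\le k}B_{k:t}(p_t-p_{t-1})$. Since $u_k^\T A_{k:t}=u_t^\T$, the
identities follow. For (\ref{gain}), let
$P_s=\sum_{l=t}^s(h_l-h)\ge-C_0(s+1)^\gamma$. Then
\[
\sum_{s=t}^{k-1}\alpha_s(h_s-h)
=\sum_{s=t}^{k-1}(\alpha_s-\alpha_{s+1})P_s+\alpha_kP_{k-1}
\ge-C\sum_{s\ge1}s^{\gamma-\alpha-1}-C,
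\]
and the series converges because $\gamma<\alpha$.
\end{proof}

\section{Proof of Lemma \ref{lem:iid}}\label{app:iid}
\begin{proof}
(i) Extend the i.i.d.\ sequence to all integer times. Let $o$ be the common root
and $m=2(n-1)$. List the edges of the tree for $\E A_1$ from $o$ outward. Follow
them by the edges of the tree for $\E B_1$ from the leaves toward $o$. With
positive probability, these edges occur in this order in $m$ consecutive steps.
Since the diagonals are positive, column $o$ of the product of the $A$'s and row
$o$ of the product of the $B$'s are then positive. So for some $\kappa\in(0,1)$ the
event
\[
\Omega_t=\{A_{t+m:t}\e_o\ge\kappa\one,\ \ \e_o^\T B_{t+m:t}\ge\kappa\one^\T\}
\]
has positive probability. Partition the integers into blocks $[s-m,s+m]$, and call
a block \emph{good} if $\Omega_{s-m}\cap\Omega_{s+1}$ occurs. Blocks are good
independently, with the same positive probability. Let $M(k,t)$ count the good
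blocks contained in $[t,k)$.

A row stochastic matrix with a column bounded below by $\kappa$ contracts the
difference between the largest and smallest entries of a vector by the factor
$1-\kappa$. No row stochastic matrix increases this difference. So any two rows of
$A_{k:t}$, and any two columns of $B_{k:t}$, differ by at most
$C(1-\kappa)^{M(k,t)}$. The convex hull of the rows shrinks as $k$ increases, and
that of the columns shrinks as $t$ decreases. Hence the limits
$\one u_t^\T=\lim_{k\to\infty}A_{k:t}$ and $v_k\one^\T=\lim_{t\to-\infty}B_{k:t}$
exist almost surely. They obey the required recursions, and
\begin{equation}\label{M}
|A_{k:t}-\one u_t^\T|+|B_{k:t}-v_k\one^\T|\le C(1-\kappa)^{M(k,t)},\qquad
\sum_{s=t}^{k-1}h_s\ge\kappa^2M(k,t).
\end{equation}
The second bound holds because, at the center $s$ of a good block, the entries of
$u_{s+1}$ and $v_s$ at $o$ are at least $\kappa$.

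Hoeffding's inequality gives $\mathrm P(M(k,t)<c(k-t))\le Ce^{-c(k-t)}$ for some
$c>0$. This is summable over the pairs $1\le t\le k-k^\gamma$. By the
Borel-Cantelli lemma, there is an almost surely finite $C'$ such that
$M(k,t)\ge c(k-t)-C'k^\gamma$ for all $1\le t\le k$. Also
$M(k,t)\ge M(k,t)/k^\gamma\ge c(k-t)/k^\gamma-C'$. With (\ref{M}), these bounds
give Assumption \ref{ass:net} (i)-(ii).

The sequence $(u_k,v_k,h_k,r_k,w_k)$ is a fixed function of the shifted i.i.d.\
sequence, so it is stationary and ergodic. The norm $\|(1-\kappa)^{M(k,1)}\|$
decays geometrically, so $\|r_1\|<\infty$. Therefore $\|w_1\|<\infty$ and
$\E w_1=\bar h\one$. The ergodic theorem gives Assumption \ref{ass:net} (iii), and
(\ref{M}) gives $\bar h>0$.

(ii) We may assume $\E X_1=0$. Almost surely $X_k/k\to0$ and
$k^{-1}\sum_{t\le k}|X_t|$ is bounded. So for fixed $N$, replacing $X_t$ by
$N^{-1}\sum_{s<N}X_{t+s}$ changes $k^{-1}\sum_{t\le k}X_ta_t$ by $o(1)$. By the
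ergodic theorem,
\[
\limsup_k\Big|\frac1k\sum_{t\le k}X_ta_t\Big|
\le\sup_t|a_t|\;\E\Big|\frac1N\sum_{s=1}^NX_s\Big| .
\]
The right side tends to zero as $N\to\infty$. The exceptional null set does not
depend on $\{a_t\}$.
\end{proof}

For the two deterministic classes listed after Assumption \ref{ass:net}, every
block is good for suitable $m$ and $\kappa$. For any stochastic $v_1$, the vector
$v_k=B_{k:1}v_1$ is a convex combination of the columns of $B_{k:t}$. So
(\ref{M}) holds and gives Assumption \ref{ass:net} with $\gamma=0$.

\end{document}
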